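# Isoperimetry is Linearity in Disguise: Which Models Keep Log-Sobolev Posteriors under Every Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-Sobolev inequality (LSI) has been proposed as an assumption that takes Langevin posterior sampling in reinforcement learning beyond linear models. A posterior, however, depends on the inputs that the agent visits. We ask which models keep an LSI whatever those inputs are, and answer for nondegenerate analytic models with a scalar output, Gaussian noise and at least two input dimensions. They are exactly the *flat* models: those whose level sets all become hyperplanes after one local change of parameters. For a flat model with a prior on a convex set in these coordinates, the LSI constant after $n$ observations is at least inverse polynomial under every adaptive policy. It is $\Omega(n)$ whenever the Fisher information grows linearly. For every other model, and almost every true parameter, some input law with nonsingular Fisher information makes the constant decay exponentially, however concentrated the prior. Every such model also has a task on which keeping isoperimetry costs linear regret. The proof reduces the question to Weyl's criterion for projective flatness.

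## 1 Introduction

Regret guarantees for posterior sampling with Langevin dynamics mostly concern linear models or log-concave posteriors (Mazumdar et al., 2020; Xu et al., 2022). Jorge, Dimitrakakis and Basu (2024) propose to assume instead that the posteriors satisfy an LSI. *We determine how far beyond linear models this assumption reaches if it must hold for all the data an agent might collect.*

**Growth of the LSI constant.** The $\sqrt T$ regret bounds of Jorge et al. need the LSI constant $\alpha_n$ of the posterior to grow linearly with the sample size $n$. Guided by the Bernstein–von Mises theorem, they conjecture that this holds under suitable conditions. For one fixed potential, linear growth amounts to a Polyak–Łojasiewicz (PL) inequality (Chewi & Stromme, 2024).

**The role of the policy.** In reinforcement learning (RL), the model does not determine the potential. The task and the policy decide which inputs are seen, and a good agent concentrates on few of them. Guarantees for linear models hold for all input sequences, so a replacement for linearity should do the same. We ask:

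1. *Which models have isoperimetric posteriors however the data are collected?*
2. *In the remaining models, how much regret must an agent pay to keep its posterior isoperimetric?*

**Our contributions** are compared with earlier results in Table 1. We

1. Prove a *rigidity theorem*. Either the model is flat, or near almost every parameter some design confuses two isolated parameter values (Theorem 1).
2. Show that *flat models keep polynomial isoperimetry under every policy*, with linear growth when the Fisher information grows linearly. Their posteriors need not be log-concave (Theorem 2).
3. Show that *every other model loses isoperimetry exponentially fast* under some input law. On some task it does so under every policy with sublinear regret (Theorems 3 and 4).
4. Classify standard examples. Generalised linear and linear-fractional models are flat. One-hidden-layer tanh networks are not, at any width (Section 6).

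**Table 1.** Bounds on the LSI constant.

| Result | Model | Data | Bound |
|---|---|---|---|
| Jorge et al. (2024) | strongly log-concave likelihood | any | $\alpha_n=\Omega(n)$ |
| Jorge et al. (2024) | LSI prior, bounded likelihood ratio | any | $\alpha_n\ge e^{-Cn}$ |
| Chewi & Stromme (2024) | one fixed potential | deterministic | $\alpha_n/n\to$ PL constant |
| **Theorem 2** | flat | any adaptive policy | $\alpha_n\ge n^{-C}$ |
| **Theorem 2** | flat | adaptive, linear information | $\alpha_n=\Omega(n)$ |
| **Theorem 3** | any non-flat model | some i.i.d. law | $\alpha_n\le e^{-cn}$ |
| **Theorem 4** | any non-flat model | any low-regret policy, on some task | $\alpha_n\le e^{-cn}$ |

## 2 Problem Setup & Background

**Notations.** Positive constants $c,C$ may change from line to line. They depend on the model (including its dimension), the prior and the task. They never depend on $n$ or the learner. We write $|u|_A^2=u^\top Au$.

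**Problem Formulation.** The parameter set $\Theta\subset\mathbb R^d$ is open and connected. The input set $\mathcal X\subset\mathbb R^m$ is the closure of a bounded connected open set $\mathcal X^\circ$. A *model* is a real-valued analytic function $f$ on a neighbourhood of $\mathcal X\times\Theta$. We write
$$\xi(x,\theta)=\nabla_\theta f(x,\theta),\qquad Q(x,\theta)=\nabla^2_\theta f(x,\theta).$$

A *learner* picks inputs $x_t\in\mathcal X$ using the past and independent randomness. It observes $y_t=f(x_t,\theta^*)+\varepsilon_t$, where the $\varepsilon_t$ are independent standard Gaussians. With prior $\mu_0$ and $r_t(\theta)=f(x_t,\theta)-f(x_t,\theta^*)$, the posterior is
$$\mu_n\propto e^{-U}\mu_0,\qquad U(\theta)=\frac12\sum_{t\le n}r_t(\theta)^2-\sum_{t\le n}\varepsilon_tr_t(\theta).$$
The Fisher information is $V_n=\sum_{t\le n}\xi(x_t,\theta^*)\xi(x_t,\theta^*)^\top$. Probabilities refer to a fixed $\theta^*$, while Bayesian regret averages over $\theta^*\sim\mu_0$.

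Let $\partial_1,\partial_2$ be the derivatives in the first two input coordinates. Call $\theta$ *regular* if

- the vectors $\xi(x,\theta)$, $x\in\mathcal X$, span $\mathbb R^d$, and
- $\xi,\partial_1\xi,\partial_2\xi$ are linearly independent at $(x,\theta)$ for some $x$.

The first condition says that no parameter is redundant. The second says that the direction of the gradient moves in at least two dimensions as the input varies. It forces $m\ge2$ and $d\ge3$.

**Assumption 1** (in force throughout). *The gradient $\xi$ never vanishes on $\mathcal X\times\Theta$, and some parameter is regular.*

By analyticity, the regular parameters then form an open set of full measure.

**Background: LSI.** For a probability measure $\mu$, let $\mathcal E(g)=\int|\nabla g|^2d\mu$. Its LSI constant is the largest $\alpha$ such that, for all smooth $g$,
$$\operatorname{Ent}_\mu(g^2):=\int g^2\log\frac{g^2}{\int g^2d\mu}\,d\mu\le\frac2\alpha\,\mathcal E(g).$$
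We denote the LSI constant of $\mu_n$ by $\alpha_n$.

**Background: posterior sampling.** A *task* is an episodic MDP in which $\theta^*$ enters only through the outputs. The state and action determine $x_t$. The reward and next state are drawn from a known law given the state, the action and $y_t$. Mean rewards are bounded on the support of the prior, and $T$ is the total number of steps.

In each episode, PSRL plays the optimal policy of a posterior sample (Osband et al., 2013). *Langevin PSRL* obtains its sample by running the Langevin diffusion of the posterior from a fresh prior draw, with reflection at the boundary of the support. It is the continuous-time version of the restarted LaPSRL algorithm of Jorge et al.

## 3 Flat Models and Folds

**Definition 1.** A smooth chart on an open subset of $\Theta$ is *flat* if, in its coordinates, every connected component of every level set of every $f(x,\cdot)$ lies in a hyperplane. The model is *flat* if it has a flat chart.

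Since $\xi\neq0$, a chart is flat exactly when the level sets have zero second fundamental form in it, that is,
$$Q(x,\theta)[v,v]=0\quad\text{whenever}\quad\xi(x,\theta)\cdot v=0.\tag{1}$$
One function can always be straightened locally. The point of the definition is that the same chart works for all inputs.

**Definition 2.** For inputs $z_1,\dots,z_d$, let $F=(f(z_i,\cdot))_{i\le d}$. These inputs form a *fold* at $\theta$ if $DF(\theta)$ has a one-dimensional kernel $\mathbb Rv$ and $D^2F(\theta)[v,v]$ is not in the range of $DF(\theta)$.

Near a fold, $F$ is two-to-one off a hypersurface. Parameters there come in pairs of *twins*. Each has nonsingular Fisher information, but no number of observations at $z_1,\dots,z_d$ tells them apart.

**Theorem 1 (Rigidity).** *Exactly one of the following holds.*

*(a) Every regular parameter lies in a flat chart.*

*(b) There is no flat chart, and there is a fold at almost every $\theta\in\Theta$.*

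The proof is in Appendix B. It passes through the following condition at $\theta$: there is a symmetric bilinear map $\Gamma:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, independent of $x$, such that
$$Q(x,\theta)[v,v]=\xi(x,\theta)\cdot\Gamma[v,v]\quad\text{whenever}\quad\xi(x,\theta)\cdot v=0.\tag{C}$$

*Step 1:* Without folds, each direction $v$ in an open set has one acceleration that keeps a curve, to second order, inside all level sets tangent to $v$. We show that it can be chosen quadratic in $v$, which gives (C).

*Step 2:* By analyticity, (C) either holds at all regular parameters or fails almost everywhere.

*Step 3:* In the first case, $\Gamma$ is a connection for which all level sets are totally geodesic. There are enough of them to force its projective curvature to vanish.

**Remark 1 (Scalar inputs).** The second regularity condition cannot simply be dropped. For $|x|\le1$ and $\theta_1>1$, the level sets of $f=\theta_2-2x\sqrt{\theta_1-x^2}$ are geodesics of the metric $\theta_1(d\theta_1^2+d\theta_2^2)$. So (C) holds and there is no fold. A flat chart would straighten an open set of geodesic directions at each point, and hence all of them, since this condition is polynomial in the direction. By Beltrami's theorem the curvature would then be constant, but it equals $1/(2\theta_1^3)$.

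## 4 Posteriors of Flat Models

**Theorem 2.** *Let $K$ be a compact subset of a flat chart whose image is convex with nonempty interior. Let the prior be supported on $K$, with density bounded above and away from zero. There is $C$ such that for every $\theta^*\in K$, every learner, and all $n\ge1$, $\lambda\in[1,n]$ and $\delta\in(0,\frac12]$, with probability at least $1-\delta$,*
$$I+V_n\succeq\lambda I\quad\Longrightarrow\quad\alpha_n\ge\lambda\Big(\frac{\delta\lambda}{n}\Big)^{C}.$$
*If the inputs are fixed in advance, the lower bound can be replaced by $e^{-C/\delta}\lambda/\log(2n/\lambda)$.*

For $\lambda=1$ the premise always holds, so $\alpha_n\ge(\delta/n)^C$ under every policy. For $\lambda$ proportional to $n$ we get $\alpha_n=\Omega(n)$, the growth conjectured by Jorge et al.

**Corollary 1.** *In the setting of Theorem 2 there is $C'$ such that, on every task, Langevin PSRL with diffusion time $T^{C'}$ per episode has Bayesian regret within $O(1)$ of that of exact PSRL.*

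Both proofs are in Appendix C.

## 5 Posteriors of All Other Models

**Theorem 3.** *Suppose that the model is not flat and that the prior has a positive continuous density on an open set $O$. For almost every $\theta^*\in O$ there is a law $\nu$ on $\mathcal X$, with full support and nonsingular Fisher information at $\theta^*$, such that i.i.d. inputs from $\nu$ give*
$$\mathbb P\big(\alpha_n\le Ce^{-cn}\big)\ge1-Ce^{-cn}.$$
*Here $c,C$ may also depend on $\theta^*$.*

The prior may live on an arbitrarily small ball, so the obstruction does not come from a distant symmetry. Reparametrising does not help either, because flatness does not depend on the coordinates.

**Corollary 2.** *Call a law of i.i.d. inputs informative if its Fisher information at $\theta^*$ is nonsingular. The following are equivalent.*

*(a) The model is flat.*

*(b) For some prior with a positive continuous density on a nonempty open set $O$, we have $\alpha_n=\Omega(n)$ in probability for every $\theta^*\in O$ and every informative law.*

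*(c) For some such prior, and a set of $\theta^*\in O$ of positive measure, no informative law makes $\alpha_n$ decay exponentially.*

Theorem 2 and the law of large numbers give (a)⇒(b). The implication (b)⇒(c) is immediate, and Theorem 3 gives (c)⇒(a). Thus, once all input laws are allowed, avoiding exponential decay is as restrictive as demanding linear growth.

An agent could try to protect its posterior by choosing other inputs. The next result shows that this can cost linear regret.

**Theorem 4 (The price of isoperimetry).** *Suppose that the model is not flat. Every nonempty open subset of $\Theta$ contains a closed ball $K$ with the following property. For the uniform prior on $K$, there are a task with two policies and a ball $S\subset K$ such that:*

*(a) For every $\theta^*\in K$, alternating the two policies gives $\alpha_T\ge cT$ with probability at least $1-Ce^{-cT}$.*

*(b) For every $\theta^*\in S$ and every learner, with probability at least $1-Ce^{-cT}$,*
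$$\text{regret}\ge cT\qquad\text{or}\qquad\alpha_T\le Ce^{-cT}.$$

*(c) Langevin PSRL has Bayesian regret $\Omega(T)$ for every schedule of diffusion times $s_l$ with $\log(1+s_l)=o(l)$, where $l$ is the episode index.*

Exact PSRL has Bayesian regret $\widetilde O(\sqrt T)$ on this two-armed problem (Russo & Van Roy, 2016). The proofs are in Appendix D.

## 6 Examples of Flat and Non-Flat Models

**Generalised linear models.** Any model $g(x,\phi(x)\cdot\theta)$ is flat. This includes the single neuron $\tanh(w\cdot x+b)$, whose squared loss is not convex.

**Linear-fractional models.** A ratio of two affine functions of $\theta$, with input-dependent coefficients and a positive denominator, is flat. Its level hyperplanes rotate with the level, so flatness allows more than parallel hyperplanes.

**Neural networks.** Giving the neuron an output weight and an output bias already destroys flatness.

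**Proposition 1.** *For $m\ge2$ and every width $k\ge1$, the network*
$$f(x,\theta)=b_0+\sum_{j=1}^kc_j\tanh(w_j\cdot x+b_j),$$
*with all weights and biases unknown, satisfies Assumption 1 and is not flat.*

The proof is in Appendix E.

## 7 Extended Related Works

**Isoperimetry of posteriors.** Chewi & Stromme (2024) identify the low-temperature limit of the LSI constant for a fixed potential with a unique minimiser. Nickl & Wang (2024) use local log-concavity under a given design to obtain polynomial-time samplers. Tiwary et al. (2026) prove LSI bounds for Bayesian networks with fixed data and growing width, whereas we fix the model and let the data grow. On the negative side, Bandeira et al. (2023) construct regression models with free-energy barriers. The preprint arXiv:2612.39248 constructs a likelihood that traps Thompson sampling with a Laplace approximation. Those are particular examples, while Theorems 3 and 4 cover every non-flat model.

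**Nonlinear regression.** It is well known that a design with nonsingular Fisher information can fail to identify the parameter globally (Pronzato & Pázman, 2013). Sontag (2002) shows that $2d+1$ generic experiments suffice in analytic models. Auer et al. (1995) show that a single neuron can have many local minima on unrealisable data, but not on realisable data. Monotonicity along segments, which explains their realisable case, also starts our proof of Theorem 2. Its later steps follow the Lyapunov method (Bakry et al., 2008; Cattiaux et al., 2010).

**Geometry.** Straightening a family of hypersurfaces by making it totally geodesic for a connection is a classical strategy, from the geometry of paths and webs (Douglas, 1928; Chern & Griffiths, 1978). Enriques' (1893) linearity criterion for algebraic systems of curves is a global relative of Theorem 1. The special role of scalar inputs recalls Mairhuber's (1956) theorem on Chebyshev systems. What we add is that isoperimetry of the posterior supplies the connection, and that two input dimensions suffice however many parameters there are.

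## 8 Discussion & Future Works

Within our setting, isoperimetry that is robust to data collection does go beyond log-concave posteriors, but only to models with linear level sets. For any other model, an LSI assumption is also an assumption on the task or the policy. It may still hold for particular ones, as in Theorem 4(a).

Our classification is local in the parameter, and our constants are not dimension-free. The statements about Langevin PSRL concern the diffusion, not a discretisation. We have not classified scalar inputs or vector-valued outputs. The latter would cover multivariate dynamics and is the natural next case.

## A Standard Tools

**(T1) LSI facts** (Bakry et al., 2014).

- An LSI with constant $\alpha$ implies $\alpha\operatorname{Var}(g)\le\mathcal E(g)$. It also implies that relative entropy decays as $e^{-2\alpha s}$ along the Langevin diffusion.
- *Bakry–Émery:* if $\nabla^2U\succeq\alpha I$ on a convex body, then the density proportional to $e^{-U}$ on it has LSI constant at least $\alpha$.
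- *Holley–Stroock:* reweighting by a function with values in $[1/M,M]$ changes the LSI constant by a factor of at most $M^2$.
- *Rothaus:* $\operatorname{Ent}(g^2)\le\operatorname{Ent}((g-\int g\,d\mu)^2)+2\operatorname{Var}(g)$.

**(T2) Payne–Weinberger** (Bebendorf, 2003). On a convex body of diameter $D$, every $g$ with Lebesgue mean zero satisfies $\int g^2\le D^2\int|\nabla g|^2$.

**(T3) Self-normalised bound** (Abbasi-Yadkori et al., 2011). Let $\phi_t\in\mathbb R^d$ be predictable and $A=\lambda I+\sum_{t\le n}\phi_t\phi_t^\top$. With probability at least $1-\delta$,
$$\Big|\sum_{t\le n}\varepsilon_t\phi_t\Big|^2_{A^{-1}}\le\log\det(A/\lambda)+2\log(1/\delta).$$

**(T4) Weyl's criterion** (Weyl, 1921). Let $d\ge3$. Suppose that at each point the curvature of a smooth torsion-free connection has the form
$$R_P(u,v)w=P(v,w)u-P(u,w)v+\big(P(v,u)-P(u,v)\big)w$$
for a bilinear form $P$. Then each point has a chart in which the geodesics are straight lines up to parametrisation. Equivalently, the Christoffel map $\Gamma[v,v]$ in that chart is parallel to $v$.

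**(T5) Whitney's fold** (Golubitsky & Guillemin, 1973, Ch. III). At a fold, there are smooth local coordinates on the source and target in which $F(s)=(s_1,\dots,s_{d-1},s_d^2)$.

**(T6) Radial polynomial maps.** If $k\ge2$ and a polynomial map $B:\mathbb R^k\to\mathbb R^k$ is parallel to $w$ for all $w$ in an open set, then $B(w)=b(w)w$ for a polynomial $b$. Indeed, $w_1B_i=w_iB_1$ holds identically, so $w_1$ divides $B_1$.

## B Proof of the Rigidity Theorem

We omit $\theta$ from the notation when it is fixed. With $\Pi=I-\xi\xi^\top/|\xi|^2$, condition (C) reads
$$\Pi\,(Q-\xi\cdot\Gamma)\,\Pi=0\quad\text{for all }x\in\mathcal X.\tag{2}$$

**Lemma 1 (General position).** *Let $\theta$ be regular. There are open sets $N,N'\subset\mathbb R^d$, with $N'$ nonempty and $N$ containing a unit vector $v_0$, such that:*

*(i) there are analytic maps $z_1,\dots,z_{d-1}:N\to\mathcal X^\circ$ for which the vectors $\xi(z_i(v))$ form a basis of $v^\perp$;*

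*(ii) for $(v,w)\in N\times N'$, the vectors $v,w$ are independent, and $\{v,w\}^\perp$ is spanned by the gradients $\xi(x)$ that it contains.*

*Proof.* For $(z_1,\dots,z_{d-1})\in(\mathcal X^\circ)^{d-1}$, consider the determinants
$$\det\big(\xi(z_1),\dots,\xi(z_{d-1}),\partial_1\xi(z_i)\big),\qquad i\le d-1,$$
$$\det\big(\xi(z_1),\dots,\xi(z_{d-2}),\partial_1\xi(z_i),\partial_2\xi(z_i)\big),\qquad i\le d-2.$$
None vanishes identically. To see this, choose $z_i$ where $\xi,\partial_1\xi,\partial_2\xi$ are independent, and choose the other points to complete a basis. The determinants are analytic on a connected set, so some tuple makes all of them nonzero. Fix such a tuple.

Let $v_0$ be a unit vector orthogonal to all $d-1$ gradients. Let $v_0,w_0$ be a basis of the orthogonal complement of the first $d-2$.

The first family of determinants gives $\partial_1\xi(z_i)\cdot v_0\ne0$. By the implicit function theorem, $\xi(z)\cdot v=0$ has an analytic solution $z_i(v)$ near $z_i$ for $v$ near $v_0$.

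The second family shows that $z\mapsto(\xi(z)\cdot v_0,\xi(z)\cdot w_0)$ is a submersion at $z_i$ for $i\le d-2$. So $\xi(z)\cdot v=\xi(z)\cdot w=0$ has a solution near $z_i$ for $(v,w)$ near $(v_0,w_0)$.

In both cases the gradients stay independent by continuity. ∎

**Lemma 2.** *If $\theta$ is regular and there is no fold at $\theta$, then (C) holds at $\theta$.*

*Proof.* Let $E=v_0^\perp$, so that $\dim E\ge2$. For small $p\in E$ put $v=v_0+p$.

*Step 1: A common acceleration.* Let $G(p)\in E$ solve
$$\xi(z_i(v))\cdot G(p)=Q(z_i(v))[v,v],\qquad i\le d-1.$$
The common kernel of these gradients is $\mathbb Rv$, which is complementary to $E$. Hence $G(p)$ exists, is unique and is analytic in $p$.

Take any $x$ with $\xi(x)\cdot v=0$. For the inputs $z_1(v),\dots,z_{d-1}(v),x$, the kernel of $DF$ is $\mathbb Rv$. They do not form a fold, so $D^2F[v,v]=DF\,u$ for some $u$. The first $d-1$ coordinates give $u\in G(p)+\mathbb Rv$. The last coordinate then gives
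$$\xi(x)\cdot G(p)=Q(x)[v_0+p,v_0+p]\quad\text{whenever}\quad\xi(x)\cdot(v_0+p)=0.\tag{3}$$

*Step 2: The third derivative is radial.* Let $w\in E$, and suppose that $\xi(x)$ is orthogonal to both $v$ and $w$. Then (3) holds along $p+sw$, and its right side is quadratic in $s$. Therefore $\xi(x)\cdot D^3G(p)[w,w,w]=0$.

The projection of $N'$ onto $E$ along $v$ is open. For $w$ in it, Lemma 1(ii) gives
$$D^3G(p)[w,w,w]\in\operatorname{span}(v,w)\cap E=\mathbb Rw.$$
Since the expression is polynomial in $w$,
$$w\wedge D^3G(p)[w,w,w]=0\quad\text{for all }w\in E\text{ and all small }p.\tag{4}$$

*Step 3: The fourth derivative vanishes.* Differentiating (4) in $p$ gives $w\wedge D^4G(p)[u,w,w,w]=0$ for all $u,w\in E$. Taking $u=w$ and using (T6), we get $D^4G(p)[w,w,w,w]=b(w)w$. Differentiating this in $w$,
$$4D^4G(p)[u,w,w,w]=b(w)u+(\partial_ub)(w)\,w.$$
Hence $b(w)\,w\wedge u=0$ for all $u$. As $\dim E\ge2$, we get $b=0$. So $G$ is a polynomial of degree at most three. By (4) and (T6), its cubic part is $q(p)p$ for a quadratic form $q$.

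*Step 4: Conclusion.* The map $G(p)-q(p)(v_0+p)$ has degree at most two. It therefore equals $\Gamma[v_0+p,v_0+p]$ for a symmetric bilinear $\Gamma$. By (3), the quadratic form $Q(x)-\xi(x)\cdot\Gamma$ vanishes on the intersection of $\xi(x)^\perp$ with an open cone around $v_0$.

For $x$ near $z_1(v_0)$ this intersection is nonempty, so the form vanishes on all of $\xi(x)^\perp$. Thus (2) holds on an open set of inputs, and by analyticity on $\mathcal X$. ∎

**Lemma 3.** *Either (C) fails almost everywhere, or it holds at all regular parameters with $\Gamma$ analytic in $\theta$.*

*Proof.* Equation (2) is a linear system in $\Gamma$ whose coefficients are analytic on $\Theta$. Maps of the form $\Gamma[v,v]=\omega(v)v$, with $\omega$ linear, solve the homogeneous system at every $\theta$. At a regular $\theta$ they are the only solutions, by Lemma 1(i) and (T6).

Restrict $\Gamma$ to a fixed complement of these maps, of dimension $J$ say. At a regular $\theta$ the system then has rank $J$. It is solvable exactly when all minors of size $J+1$ of the augmented system vanish.

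Each minor is analytic on $\Theta$. If one is not identically zero, (C) fails almost everywhere. Otherwise there is a unique solution at each regular $\theta$, and it is analytic by Cramer's rule. ∎

**Lemma 4.** *In the second case of Lemma 3, every regular parameter lies in a flat chart.*

*Proof.* On the regular set, define the torsion-free connection $\nabla_uw=\partial_uw+\Gamma[u,w]$. Let $R(u,v)=[\nabla_u,\nabla_v]-\nabla_{[u,v]}$ be its curvature.

*Step 1: Level sets are totally geodesic.* Fix $x$, and let $u,w$ be vector fields orthogonal to $\xi(x,\cdot)$. By (2),
$$0=\partial_u(\xi\cdot w)=Q[u,w]+\xi\cdot\partial_uw=\xi\cdot\nabla_uw.$$
So such fields are closed under $\nabla$, and hence under brackets. Consequently $R(u,v)v\in\xi(x)^\perp$ whenever $u,v\in\xi(x)^\perp$.

By Lemma 1(ii), at each point we have $R(u,v)v\in\operatorname{span}(u,v)$ for an open set of pairs. The polynomial identity $u\wedge v\wedge R(u,v)v=0$ therefore holds for all pairs.

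*Step 2: The form of the curvature.* For $v\neq0$, the map $u\mapsto R(u,v)v$ kills $v$. It induces a map on $\mathbb R^d/\mathbb Rv$ for which every nonzero vector is an eigenvector. The induced map is thus a scalar $\kappa(v)$. Taking the trace shows that $\kappa$ is a quadratic form.

For fixed $u$, the quadratic map $v\mapsto\kappa(v)u-R(u,v)v$ is parallel to $v$. By (T6),
$$R(u,v)v=\kappa(v)u-\Psi(u,v)v$$
with $\Psi$ bilinear. Setting $u=v$ gives $\Psi(v,v)=\kappa(v)$.

Put $P(u,v)=\frac23\Psi(u,v)+\frac13\Psi(v,u)$. Then $R'=R-R_P$ satisfies $R'(u,v)v=0$. It is also antisymmetric in its first two arguments, so it is totally antisymmetric. Both $R$ and $R_P$ have zero cyclic sum, whence $3R'=0$.

*Step 3: Straightening.* Take the chart given by (T4). Condition (C) says that the covariant Hessian of $f(x,\cdot)$ vanishes on the kernel of its differential, and this does not depend on coordinates. In the new chart $\Gamma[v,v]$ is parallel to $v$, so (C) becomes (1). ∎

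**Proof of Theorem 1.** In the second case of Lemma 3, Lemma 4 gives (a). In the first case, Lemma 2 gives a fold at almost every parameter. There is then no flat chart, since the Euclidean connection of such a chart would satisfy (C) on an open set. ∎

## C Proofs for Flat Models

### C.1 Proof of Theorem 2

We work in the flat chart, which changes $\alpha_n$ by a bounded factor. By Holley–Stroock we may take the prior to be uniform on the convex body $K$. Put
$$u=\theta-\theta^*,\quad\xi_t=\xi(x_t,\theta^*),\quad W=V_n+\lambda I,\quad q=|u|_W^2,\quad\Lambda=\frac{n}{\lambda\delta}\ge2.$$
After the change of coordinates, the premise gives $\lambda|u|^2\le C(|u|_{V_n}^2+|u|^2)$. Since $K$ is bounded,
$$|u|_{V_n}^2\le q\le C|u|_{V_n}^2+C.\tag{5}$$

*Step 1: Comparison with a linear model.* By (1), $\Pi Q\Pi=0$. Hence
$$Q=\beta\xi^\top+\xi\beta^\top,\qquad\beta=\frac{Q\xi}{|\xi|^2}-\frac{Q[\xi,\xi]}{2|\xi|^4}\,\xi.$$
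Along $\theta_s=\theta^*+su$, the function $\varphi(s)=\xi(x_t,\theta_s)\cdot u$ solves $\varphi'=2(\beta\cdot u)\varphi$. Therefore
$$\xi(x_t,\theta)\cdot u=a_t(\theta)\,\xi_t\cdot u,\qquad r_t(\theta)=b_t(\theta)\,\xi_t\cdot u,$$
where
$$a_t(\theta)=\exp\Big(2\int_0^1\beta(x_t,\theta_s)\cdot u\,ds\Big),\qquad b_t(\theta)=\int_0^1a_t(\theta_s)\,ds.$$
These functions take values in $[c,C]$. Their derivatives of any fixed order are bounded uniformly in $x_t$ and $\theta^*$. With $M_a=\sum_t\varepsilon_ta_t\xi_t$ and $M_b=\sum_t\varepsilon_tb_t\xi_t$,
$$U=\frac12\sum_tb_t^2(\xi_t\cdot u)^2-u\cdot M_b,\qquad u\cdot\nabla U=\sum_ta_tb_t(\xi_t\cdot u)^2-u\cdot M_a.\tag{6}$$

*Step 2: The noise.* Let $M_0(\theta)=\sum_t\varepsilon_t\xi(x_t,\theta)$, and fix an integer $k>d/2+1$. Martingale increments are orthogonal, so each of $M_0,M_a,M_b$ has expected squared $H^k(K)$ norm at most $Cn$. By Sobolev embedding and Markov's inequality, all three have $C^1(K)$ norm at most $C\sqrt{n/\delta}$ with probability at least $1-\delta/2$.

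Take a $\Lambda^{-1}$-net of $K$ with at most $\Lambda^C$ points. At each point apply (T3) to the vectors $a_t\xi_t$ and to the vectors $b_t\xi_t$. In both cases $A\preceq CW$ and $\log\det(A/\lambda)\le C\log\Lambda$. Moving to the nearest net point changes the $W^{-1}$ norm by at most $C\Lambda^{-1}\sqrt{n/(\lambda\delta)}\le C$. A union bound gives, outside a further event of probability $\delta/2$,
$$\sup_K\big(|M_a|_{W^{-1}}^2+|M_b|^2_{W^{-1}}\big)\le CL\tag{7}$$
with $L=\log\Lambda$.

If the inputs are fixed, then $\mathbb E\|W^{-1/2}M_a\|_{H^k}^2\le C\sum_t|\xi_t|^2_{W^{-1}}\le Cd$, and likewise for $M_b$. So (7) holds with $L=1/\delta$ instead. In both cases $\log2\le L\le\Lambda$.

By (7), the noise terms in (6) are at most $C\sqrt{Lq}$ in absolute value. Also $|\nabla U|\le C\sum_t|r_t|+|M_0|\le C\sqrt{nq}+C\sqrt{n/\delta}$. Together with (5), this gives on $K$
$$cq-CL\le U\le Cq+CL,\qquad u\cdot\nabla U\ge cq-CL,\qquad|\nabla U|^2\le Cn(q+\Lambda).\tag{8}$$

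*Step 3: A Poincaré inequality.* Since $K$ is convex and contains $\theta^*$, the field $u$ has a nonnegative outward normal component on $\partial K$. The divergence theorem gives
$$\int g^2\,u\cdot\nabla U\,d\mu_n\le\int\big(d\,g^2+2g\,u\cdot\nabla g\big)\,d\mu_n.$$
Using (8), $|u|^2\le q/\lambda$ and Young's inequality, we obtain a constant $C_1$ with
$$\int qg^2d\mu_n\le C_1L\int g^2d\mu_n+\frac{C_1}\lambda\,\mathcal E(g).\tag{9}$$
Let $K_0=K\cap\{q\le2C_1L\}$. Then (9) implies
$$\int_{K\setminus K_0}g^2d\mu_n\le\int_{K_0}g^2d\mu_n+\frac{\mathcal E(g)}{\lambda L}.$$
The set $K_0$ is a convex body with squared diameter at most $CL/\lambda$, and $U$ oscillates by at most $CL$ on it. Subtracting from $g$ its Lebesgue mean on $K_0$ and applying (T2) yields
$$\operatorname{Var}_{\mu_n}(g)\le e^{CL}\,\mathcal E(g)/\lambda.\tag{10}$$

*Step 4: The LSI.* Let $\int g^2d\mu_n=1$, $Z=\int_Ke^{-U}d\theta$ and $h=ge^{-U/2}Z^{-1/2}$. Then
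$$\operatorname{Ent}_{\mu_n}(g^2)=\int_Kh^2\log h^2\,d\theta+\int Ug^2d\mu_n+\log Z.$$
By (8) and (9), the second term is at most $CL+C\mathcal E(g)/\lambda$. Since $U\ge c\lambda|u|^2-CL$, the third is at most $CL-\frac d2\log\lambda$.

For the first term, Jensen's inequality and the Sobolev inequality on $K$ give
$$\int_Kh^2\log h^2\le\frac d2\log\|h\|_{2d/(d-2)}^2\le\frac d2\log\Big(C+C\int_K|\nabla h|^2\Big).$$
Again by (8) and (9),
$$\int_K|\nabla h|^2\le2\mathcal E(g)+\frac12\int|\nabla U|^2g^2d\mu_n\le Cn\Lambda\big(1+\mathcal E(g)/\lambda\big).$$
Add the three bounds and use $n/\lambda\le\Lambda$. By homogeneity, every smooth $g$ satisfies
$$\operatorname{Ent}_{\mu_n}(g^2)\le C(L+\log\Lambda)\int g^2d\mu_n+C\,\mathcal E(g)/\lambda.$$
Rothaus' inequality and (10) now give $\alpha_n\ge\lambda e^{-CL}/\log\Lambda$. The two values of $L$ give the two claims. ∎

### C.2 Proof of Corollary 1

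Apply Theorem 2 to exact PSRL with $\lambda=1$ and $\delta=T^{-2}$. At the start of each episode after the first, with probability at least $1-T^{-2}$, we have $\alpha_n\ge T^{-3C}$ and (8) holds. On this event $\mathrm{KL}(\mu_0\|\mu_n)\le\sup_KU-\inf_KU\le CT$.

By (T1) and Pinsker's inequality, the diffusion is then within $T^{-2}$ of $\mu_n$ in total variation after time $T^{C'}$. Coupling the two algorithms episode by episode, they agree throughout except with probability $2/T$. Regret is always $O(T)$, which proves the claim. ∎

## D Proofs for Non-Flat Models

Fix inputs $z_1,\dots,z_d$ and let $F=(f(z_i,\cdot))_{i\le d}$. Call $x_1,\dots,x_n$ *$\eta$-focused* if each $z_i$ occurs at least $n/(2d)$ times and at most $\eta n$ inputs lie outside $\{z_1,\dots,z_d\}$.

**Lemma 5 (Twins create a barrier).** *Let $\theta^-\ne\theta^+$ lie in an open set $O$ on which the prior has a positive continuous density. Suppose that $F(\theta^-)=F(\theta^+)$ and that $DF(\theta^+)$ is invertible. For every small $\rho>0$ there are $h>0$, $\eta\in(0,\frac12]$ and closed balls $S^\pm$ centred at $\theta^\pm$, of radius less than $\rho$, with the following property. For every $\theta^*\in S^-$ and every learner, outside an event of probability $Ce^{-cn}$, $\eta$-focused inputs imply*
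$$U\le\tfrac18hn\ \text{ on }S^-\cup S^+,\qquad U\ge\tfrac78hn\ \text{ on }\mathcal R=\{\rho\le|\theta-\theta^+|\le2\rho\},\tag{11}$$
*and $\alpha_n\le Ce^{-3hn/4}$.*

*Proof.* Take $\rho$ so small that the closed balls of radius $2\rho$ about $\theta^\pm$ are disjoint and contained in $O$, and $F$ is injective on the one about $\theta^+$. Put
$$\omega=\min_{\mathcal R}|F-F(\theta^-)|>0,\qquad h=\frac{\omega^2}{16d}.$$
If $S^-$ is small, then $|F-F(\theta^*)|\ge\omega/2$ on $\mathcal R$. Focused inputs then give $\frac12\sum_tr_t^2\ge hn$ there. On $S^-\cup S^+$ they give
$$\frac12\sum_tr_t^2\le\frac n2|F-F(\theta^*)|^2+C\eta n,$$
which is at most $hn/16$ once $S^\pm$ and $\eta$ are small.

The functions $r_t$ are predictable, and uniformly bounded and Lipschitz on the two balls of radius $2\rho$. Apply the sub-Gaussian Azuma inequality on a fixed fine net, and use $\sum_t|\varepsilon_t|\le n$ between net points. This gives $|\sum_t\varepsilon_tr_t|\le hn/16$ on both balls with probability at least $1-Ce^{-cn}$, which proves (11).

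Choose a smooth $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le2/\rho$, equal to $1$ within distance $\rho$ of $\theta^+$ and to $0$ beyond distance $2\rho$. With $Z=\int e^{-U}d\mu_0$,
$$\mathcal E(\chi)\le\frac{4e^{-7hn/8}}{\rho^2Z},\qquad\operatorname{Var}_{\mu_n}(\chi)\ge\frac12\min_\pm\mu_n(S^\pm)\ge\frac{c\,e^{-hn/8}}Z.$$
By (T1), $\alpha_n\le\mathcal E(\chi)/\operatorname{Var}_{\mu_n}(\chi)\le Ce^{-3hn/4}$. ∎

### D.1 Proof of Theorem 3

By Theorem 1 there is a fold at almost every point of $O$. By (T5), each such point has a neighbourhood in $O$ in which every parameter off a hypersurface has a twin, with $DF$ invertible at both. Countably many of these neighbourhoods cover almost all of $O$. So almost every $\theta^*\in O$ has a twin in $O$ for some inputs $z_1,\dots,z_d$.

Apply Lemma 5 with $\theta^-=\theta^*$. Let $\nu$ put mass $1-\eta/2$ uniformly on the $z_i$ and mass $\eta/2$ uniformly on $\mathcal X$. Its Fisher information is nonsingular because $DF(\theta^*)$ is invertible. By Hoeffding's inequality, the inputs are $\eta$-focused with probability at least $1-Ce^{-cn}$. ∎

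### D.2 Proof of Theorem 4

*The task.* In the given open set, pick a regular $\theta_0$ with a fold $z_1,\dots,z_d$ and kernel $\mathbb Rv$. Pick $z_0$ with $\xi(z_0,\theta_0)\cdot v\ne0$. The gradients at $z_0,\dots,z_d$ span $\mathbb R^d$. So on a small ball $K$ about $\theta_0$, the map $(f(z_i,\cdot))_{i=0}^d$ is injective and $\sum_{i=0}^d\xi(z_i,\theta)\xi(z_i,\theta)^\top\succeq cI$.

An episode has $d+1$ steps, and the state is the step index. The first $d$ inputs are $z_1,\dots,z_d$. At the last step the agent either *stays*, using $z_1$, or *probes*, using $z_0$ and paying a known fee $\phi\in\mathbb R$. The return is the sum of the outputs minus any fee.

*Part (a).* We have
$$\nabla^2U=\sum_t\xi(x_t,\theta)\xi(x_t,\theta)^\top+\sum_tr_t(\theta)Q(x_t,\theta)-\sum_t\varepsilon_tQ(x_t,\theta).$$
Under alternation, after two episodes, the first sum is at least $c_0nI$. The constant $c_0$ does not deteriorate as $K$ shrinks. Fix $K$ so small that the second sum has norm at most $c_0n/4$. Grouping the third sum by input shows that it too has norm at most $c_0n/4$ on $K$, with probability at least $1-Ce^{-cn}$. The Bakry–Émery criterion gives (a).

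*Part (b).* By (T5), the interior of $K$ contains twins $\theta^\pm$ for $z_1,\dots,z_d$. By injectivity they disagree at $z_0$. Let $A=f(z_0,\cdot)-f(z_1,\cdot)$. Label the twins and choose the fee so that
$$A(\theta^-)<\phi<A(\theta^+).$$
Apply Lemma 5 with $\rho$ so small that probing is strictly optimal within $2\rho$ of $\theta^+$, and staying is optimal by a margin $\Delta>0$ within $2\rho$ of $\theta^-$. Set $S=S^-$.

Let $N_l$ be the number of probes in the first $l$ episodes, and let $\theta^*\in S$. If $N_l>\eta l$, the regret exceeds $\Delta\eta l$. Otherwise the $n=(d+1)l$ inputs are $\eta$-focused, and Lemma 5 bounds $\alpha_n$.

*Part (c).* Let $\theta^*\in S$, and suppose that (11) holds after $l$ episodes. The Langevin semigroup $P_s$ is self-adjoint on $L^2(e^{-U}\mu_0)$. Since $(1-e^{-t})^2\le t$ for $t\ge0$, the spectral theorem gives
$$\int(\chi-P_s\chi)^2e^{-U}d\mu_0\le s\int|\nabla\chi|^2e^{-U}d\mu_0.$$
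By (11),
$$\int_{S^+}(1-P_s\chi)^2d\mu_0\le Cs\,e^{-3hn/4},$$
which tends to zero for $s=s_{l+1}$. For large $l$, the next episode therefore probes with conditional probability at least $\int P_s\chi\,d\mu_0\ge p:=\mu_0(S^+)/2$.

Sum this over episodes $l+1,\dots,2l$. By Lemma 5,
$$\mathbb EN_{2l}\ge p\sum_{j=l}^{2l-1}\big(\mathbb P(N_j\le\eta j)-Ce^{-cj}\big)\ge pl\,\mathbb P(N_{2l}\le\eta l)-o(1).$$
Also $\mathbb EN_{2l}\ge\eta l\,\mathbb P(N_{2l}>\eta l)$. One of these two probabilities is at least $1/2$, so $\mathbb EN_{2l}\ge cl$ for large $l$, uniformly over $\theta^*\in S$. Since $\mu_0(S)>0$ and regret is nonnegative, the Bayesian regret is $\Omega(T)$. ∎

## E Proof of Proposition 1

Take $\theta$ with all $c_j\ne0$ and with $w_1,\dots,w_k$ linearly independent over $\mathbb Q$. Write $x=(x^1,\dots,x^m)$ and $\sigma_j=\tanh(w_j\cdot x+b_j)$. Each $\sigma_j$ is a Möbius function of $e^{2w_j\cdot x}$, and exponentials with distinct frequencies are linearly independent over the polynomials. Hence $x^1,\dots,x^m,\sigma_1,\dots,\sigma_k$ are algebraically independent functions on $\mathcal X$.

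The components of $\xi$ are
$$1,\qquad\sigma_j,\qquad c_j(1-\sigma_j^2),\qquad c_j(1-\sigma_j^2)x^i.$$
The first never vanishes, and together they are linearly independent. Put $\gamma=c_1(1-\sigma_1^2)$. The minor of $(\xi,\partial_1\xi,\partial_2\xi)$ on the components $\gamma,\gamma x^1,\gamma x^2$ equals $\gamma^3\ne0$. So $\theta$ is regular and Assumption 1 holds.

Let $e$ and $e_0$ be the coordinate directions of the first entry of $w_1$ and of $b_0$. The vector $v=e-\gamma x^1e_0$ is orthogonal to $\xi(x)$, and $Q(x)[v,v]=-2\sigma_1\gamma(x^1)^2$. If (C) held, we would have
$$-2\sigma_1\gamma(x^1)^2=A_0+A_1\gamma x^1+A_2\gamma^2(x^1)^2,$$
where each $A_i$ is a linear combination of the components of $\xi$ with constant coefficients. By algebraic independence, this is an identity of polynomials in $x$ and $\sigma$.

Compare the coefficients of $(x^1)^2$ and divide by $\gamma$. The left side becomes $-2\sigma_1$. The right side becomes a linear combination of the $1-\sigma_j^2$ plus a polynomial multiple of $\gamma$. Setting every $\sigma_j=1$ gives $-2=0$.

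So (C) fails at a regular parameter. By Lemma 3 it fails almost everywhere, and the model has no flat chart. ∎
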